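# On the Asymptotics of Maximum Likelihood at the Critical Point of the Planar Ising Model

Claude

*Autonomous unpublished manuscript*

The limiting distribution of the maximum likelihood estimator is found for every identifiable, finite-range, translation-invariant exponential family of binary random fields on the square lattice, when the true distribution is the critical nearest-neighbor Ising model, isotropic or not. In an $n\times n$ window with fixed, free or periodic boundary, at most three rates occur. At most one linear function of the parameter is estimated at rate $n^{15/8}$, at most one more at rate $n\sqrt{\log n}$, and everything else at rate $n$. The three limits are independent. The last two are normal and do not depend on the boundary condition. The first exists along any subsequence in which the rescaled magnetization converges in law. These results follow from a central limit theorem for the sum of translates of an arbitrary local function, once multiples of the magnetization and the energy have been removed. The two-parameter problem left open by Pickard (1977) is solved explicitly.

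*AMS 2020 subject classifications.* Primary 62M40, 60F05; secondary 62F12, 82B20, 82B27.

*Key words and phrases.* Markov random field, critical point, central limit theorem, convexity, exponential family, mixed rates.

## 1. Introduction

Geyer (1996) showed that convexity reduces the asymptotics of maximum likelihood in an exponential family to the convergence of one moment generating function. His main illustration is the critical Ising model, for which Pickard (1977) had found the limit of that function for the horizontal and vertical bond sums. With one coupling parameter this gives asymptotic normality at rate $\sqrt{N\log N}$, where $N$ is the number of sites (see also Gidas, 1993). With two parameters Pickard's covariance matrix is singular, and the argument stops. Models used in practice also have an external field, diagonal neighbors or larger cliques, and for these no formula for the normalizing constant is available. This paper treats all such models at once.

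Fix $0<\psi<\pi/2$. The critical Ising model on $\mathbb Z^2$ has no external field, and has horizontal and vertical couplings $\beta_1,\beta_2$ with
$$\tanh 2\beta_1=\cos\psi,\qquad \tanh 2\beta_2=\sin\psi .$$
A *window* is either a torus or a rectangle $\Lambda$ with a boundary condition $\eta\in\{-1,0,1\}^{\Lambda^c}$, where zeros give a free boundary. Write $P$ and $E$ for the critical model in the window.

A *local function* $f$ is a multilinear polynomial in finitely many spins, and $f_x$ is its translate by $x$. Put
$$S(f)=\sum_x (f_x-Ef_x),$$
where spins outside the window are replaced by $\eta$, so that only finitely many terms are nonzero. Call $f$ *trivial* if it is a constant plus a linear combination of differences $g_x-g$. In that case $S(f)=0$. Two local functions play a special role, the spin $\sigma_0$ and the horizontal bond $\epsilon=\sigma_{(0,0)}\sigma_{(1,0)}$.

A vector $f$ of $d$ local functions generates the exponential family with log likelihood
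$$l_n(\theta)=\theta'S(f)-\log Ee^{\theta'S(f)},\qquad \theta\in\mathbb R^d. \tag{1.1}$$
This is the finite-volume Gibbs family whose interaction is the critical one plus $\theta'f$. It is *identifiable* if $\theta'f$ is nontrivial for every $\theta\ne0$. We observe an $n\times n$ window, put $N=n^2$, and suppose that the true parameter is $\theta=0$.

The main result is as follows. An identifiable family determines two linear forms $a$ and $b$ on $\mathbb R^d$. Along any subsequence in which $n^{-15/8}S(\sigma_0)$ converges in law, the maximum likelihood estimator satisfies
$$\Bigl(n^{15/8}a(\hat\theta_n),\ \sqrt{N\log N}\,b(\hat\theta_n),\ n\hat\theta_n\Bigr)\xrightarrow{\mathcal L}(U,Z,V), \tag{1.2}$$
with independent components. The first component is omitted if $a=0$, and the second if $b$ is a multiple of $a$. Here $U$ is an increasing function of the limiting magnetization, $Z$ is $N(0,\pi\cot\psi)$, and $V$ is a nondegenerate normal vector on the subspace where $a=b=0$. The last two components converge along the whole sequence, whatever the boundary conditions. Thus criticality never destroys $\sqrt N$ asymptotic normality in these families. It makes the limit singular in at most two directions.

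Earlier fluctuation theorems for this model concern the magnetization or the nearest-neighbor energy.

- For the energy, Pickard (1977), De Coninck (1984) and Jiang (2019) use exact partition functions on tori or cylinders. Jiang (2019, Remark 1) conjectured a central limit theorem under free, plus and minus boundary conditions. Theorem 3.4 proves this.
- For the magnetization, Camia, Garban and Newman (2015, 2016) obtained a nonnormal limit.
- The central limit theorem of Newman (1983) needs finite susceptibility, which fails here.

Limit laws for estimators at a critical point are also known in mean-field models and on dense graphs; see Comets and Gidas (1991) and the references in Mukherjee, Bhowal, Chatterjee and Bhattacharya (2026).

That only the spin and the energy should matter is a prediction of physics (Caselle, Hasenbusch, Pelissetto and Vicari, 2002). The closest rigorous result is by Gheissari, Hongler and Park (2019), who expand the expectation of a local pattern under plus boundary conditions. Hongler, Kytölä and Viklund (2022) study the algebra of local fields. Giuliani, Greenblatt and Mastropietro (2012) and OpenAI (2026) obtain limits of correlations at separated points under small even perturbations. Likelihood asymptotics requires something different: exponential moments of sums over the whole window, with odd interactions allowed. We get these from an expansion whose error is uniform over all boundary conditions and has exponent greater than one.

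Section 2 states that expansion. Section 3 derives the limit theorem for sums from it. Section 4 treats estimators and confidence sets, and Section 5 gives examples.

## 2. Boundary Influence on Local Functions

Let $|x|$ be the maximum norm, $B_r(x)=\{y:|y-x|\le r\}$ and $B_r=B_r(0)$. Write $E_\infty$ for the unique infinite-volume critical state and $E_D^\zeta$ for the model in $D$ with spins $\zeta=\pm1$ outside. In a window, $E_{x,r}$ denotes conditional expectation given the spins outside $B_r(x)$. The oscillation of $F$ is $\operatorname{osc}F=\max F-\min F$. Constants $C$ may depend on $\psi$ and on the local functions involved, but never on the window or its boundary condition.

Besides the FKG and Griffiths inequalities and Kramers–Wannier duality, we use four known results.

(F1) There is $\kappa\in(0,1/8]$ such that, for $1\le r\le R/2$ and any boundary condition, the critical FK-Ising model crosses $B_R\setminus B_r$ with probability at most $(r/R)^\kappa$. This follows from the crossing estimates of Duminil-Copin, Li and Manolescu (2018, Theorem 1.1).

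(F2) $E^+_{B_r}\sigma_0\asymp r^{-1/8}$ and $E_\infty\sigma_0\sigma_x\asymp|x|^{-1/4}$. For $\psi=\pi/4$ see McCoy and Wu (1973) and Duminil-Copin, Hongler and Nolin (2011). Theorems 1.1 and 1.4 of Duminil-Copin, Li and Manolescu (2018) transfer this to all $\psi$.

(F3) In a finite ferromagnet with arbitrary external fields, the change in the mean of one spin caused by switching another from $-$ to $+$ is largest when all fields vanish (Ding, Song and Sun, 2023, Theorem 1.1).

(F4) On the $n\times n$ torus, $S(\epsilon)/\sqrt{N\log N}$ converges in law to $N(0,\tau)$, where $\tau=\pi^{-1}\tan\psi$ (Pickard, 1977, equation (49)).

The following three propositions are proved in the appendix. The first is a ratio form of spatial mixing; compare Lubetzky and Sly (2012).

**Proposition 2.1.** *Let $\Lambda\subset\mathbb Z^2$ be finite, with any boundary condition, and let $1\le r\le R/2$. If $F\ge0$ depends only on the spins in $B_r(x)$, then*
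$$\max E_{x,R}F\le\{1+C(r/R)^\kappa\}\min E_{x,R}F .$$
*Consequently, for $F$ of any sign, $\operatorname{osc}E_{x,R}F\le C(r/R)^\kappa\operatorname{osc}F$.*

The same holds on a large $n\times n$ torus when $R\le n/3$, since the conditional law in the ball is then a planar one.

Say that a local function $f$ has *order* $\Delta$ if
$$\operatorname{osc}_\zeta E^\zeta_{B_r}f\le Cr^{-\Delta},\qquad r\ge1 .$$
By monotonicity and (F2), $\sigma_0$ has order $1/8$.

**Proposition 2.2.** *The bond $\epsilon$ has order $1$.*

For $\psi=\pi/4$ the underlying estimate with plus boundary is due to Hongler and Smirnov (2013). The next proposition is the key to the paper.

**Proposition 2.3.** *For every local function $f$ there are real numbers $a(f)$, $b(f)$ and a local function $g$ of order $9/8$ such that*
$$f-a(f)\sigma_0-b(f)\epsilon-g$$
*is trivial. If $f$ is even under the global spin flip then $a(f)=0$, and if it is odd then $b(f)=0$.*

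The proof computes $a(f)$ and $b(f)$ by a finite algebraic reduction. Section 3 shows that $S(\sigma_0)$, $S(\epsilon)$ and $S(g)$ have different orders of magnitude. Hence $a(f)$ and $b(f)$ are unique, and linear in $f$.

## 3. Asymptotics for Sums of Local Functions

For a centered random variable $X$, let $\|X\|$ be the least $t$ such that $Ee^{\lambda X}\le e^{\lambda^2t^2/2}$ for all real $\lambda$. This is a norm by Hölder's inequality, and conditional expectation does not increase it.

Put $\Delta_0=1+\kappa/3$. A function of order $9/8$ also has order $\Delta_0$. In the next three lemmas $f$ depends on the spins in $B_\ell$ and has order $\Delta\in\{1/8,1,\Delta_0\}$. The window is the $n\times n$ torus or a rectangle with sides at most $n$. Only sites within distance $\ell$ of the window are considered.

Let $\delta(x)=\max\{1,\operatorname{dist}(x,\Lambda^c)-1\}$ in a rectangle and $\delta(x)=n/3$ on the torus. For $1\le r\le Cn$ define
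$$o(x,r)=\begin{cases}r^{-\Delta},&r\le\delta(x),\\ \delta(x)^{-\Delta}\{\delta(x)/r\}^\kappa,&r>\delta(x).\end{cases}$$
Then
$$\operatorname{osc}E_{x,r}f_x\le Co(x,r). \tag{3.1}$$
For $r\le\delta(x)$ this is the definition of order. For larger $r$, apply Proposition 2.1 to $E_{x,\delta(x)}f_x$, or just use that the oscillation decreases in $r$ when $r$ is comparable to $\delta(x)$.

In a square $Q$ of side at most $Cr$, each value of $\delta$ below $r$ occurs at most $Cr$ times in the rectangular case. Since $\Delta-\kappa<1$,
$$\sum_{x\in Q}o(x,r)\le Cr^{2-\Delta}. \tag{3.2}$$
On the torus (3.2) is immediate. Thus blocks at the boundary obey the same bound as blocks in the interior.

Put $D_{x,1}=f_x-E_{x,1}f_x$ and $D_{x,r}=(E_{x,r/2}-E_{x,r})f_x$ for $r=2,4,8,\dots$. Then
$$f_x-Ef_x=\sum_rD_{x,r},$$
the sum being over dyadic $r\le Cn$. For each $r$, tile the sites by blocks with sides comparable to $r$.

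**Lemma 3.1.** *If a set $A$ of sites meets at most $m$ blocks at scale $r$, then*
$$\Bigl\|\sum_{x\in A}D_{x,r}\Bigr\|\le C\sqrt m\,r^{2-\Delta}.$$
*Hence, for every $A$, the norm of $\sum_{x\in A}(f_x-Ef_x)$ is at most $Cn^{15/8}$ if $\Delta=1/8$, and at most $Cn$ if $\Delta=\Delta_0$.*

*Proof.* By (3.1) and (3.2), the sum over $A\cap Q$ for one block $Q$ is bounded by $Cr^{2-\Delta}$. It depends only on the spins within distance $r+\ell+1$ of $Q$, and it has conditional mean zero given all other spins. Divide the blocks into a bounded number of classes so that these neighborhoods are disjoint within a class. The block sums in one class are martingale differences, and the Azuma–Hoeffding inequality gives the first assertion. For the second, take $m=C(n/r)^2$ and sum over $r$. □

A *grid of mesh $h$* is a union $\Gamma$ of at most $Cn/h$ rows and columns of the window, including at least one of each on the torus. The components of the rest of the window are its *cells*. Given the σ-field $\mathcal G$ of the spins on $\Gamma$, the cells are independent rectangular windows.

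Assign $x$ to the cell $Q$ if $f_x$ involves a spin of $Q$ and no spin of another cell. Put
$$S_Q=\sum_{x\text{ assigned to }Q}\{f_x-E(f_x\mid\mathcal G)\},\qquad S_\Gamma=S(f)-\sum_QS_Q .$$
When $f$ is $\sigma_0$ or $\epsilon$, no translate meets two cells. Then $S_Q$ is the statistic $S(f)$ of the window $Q$, and $S_\Gamma=E\{S(f)\mid\mathcal G\}$.

**Lemma 3.2.** *For a grid of mesh $h\le n$,*
$$\|S_\Gamma\|\le\begin{cases}Cn\{1+\log(n/h)\},&\Delta=1,\\ Cnh^{1-\Delta_0},&\Delta=\Delta_0.\end{cases} \tag{3.3}$$
*Moreover $\|S(\epsilon)\|^2\le Cn^2\log(2n)$.*

*Proof.* The variable $S_\Gamma$ is the sum of $D_{x,r}$ over unassigned $x$ and of $E(D_{x,r}\mid\mathcal G)$ over assigned $x$. Unassigned sites with nonconstant $f_x$ lie within distance $\ell$ of $\Gamma$. Also $E(D_{x,r}\mid\mathcal G)=0$ unless $B_r(x)$ meets $\Gamma$. So at scale $r$ at most $C(n/r)^2\min(1,r/h)$ blocks contribute. By Lemma 3.1,
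$$\|S_\Gamma\|\le Cn\sum_rr^{1-\Delta}\min(1,r/h)^{1/2},$$
which gives (3.3).

Let $\nu(n)$ be the supremum of $\|S(\epsilon)\|^2$ over rectangles with sides at most $n$ and over boundary conditions. Take for $\Gamma$ the middle row and the middle column. Since $S_\Gamma$ is $\mathcal G$-measurable and the cells are conditionally independent,
$$\nu(n)\le Cn^2+4\nu(n/2).$$
Hence $\nu(n)\le Cn^2\log(2n)$. One more step of the same kind handles the torus. □

**Lemma 3.3.** *Let $\Delta\in\{1,\Delta_0\}$, and let the window $\Lambda$ be the torus or a rectangle with sides in $[n/4,n]$. Suppose $A$ contains every site of $\Lambda$ at distance more than $\ell$ from $\Lambda^c$. Then $|\operatorname{Cov}_\infty(f,f_y)|\le C(1+|y|)^{-2\Delta}$ and*
$$\operatorname{Var}\sum_{x\in A}f_x=|\Lambda|\sum_{|y|\le n}\operatorname{Cov}_\infty(f,f_y)+O(n^{4-2\Delta}), \tag{3.4}$$
*uniformly in the boundary condition.*

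*Proof.* Let $\rho=|x-y|$ exceed a suitable constant, and put $r=\rho/4$. Conditioning twice gives
$$\operatorname{Cov}(f_x,f_y)=\operatorname{Cov}(E_{x,r}f_x,E_{y,r}f_y).$$
This is at most $Co(x,r)o(y,r)$ in absolute value. The same argument in infinite volume gives the first assertion.

Suppose $\rho\le\delta(x)/10$. The two conditional expectations are then the same functions as in infinite volume, and they depend on the spins in $B_{2\rho}(x)$. By Proposition 2.1,
$$|\operatorname{Cov}(f_x,f_y)-\operatorname{Cov}_\infty(f_x,f_y)|\le C(1+\rho)^{-2\Delta}\{(1+\rho)/\delta(x)\}^\kappa .$$
For bounded $\rho$ the same bound follows by applying that proposition to $f_x$, $f_y$ and their product. Since $2-2\Delta+\kappa>0$, the sum of these errors is at most $C\sum_x\delta(x)^{2-2\Delta}\le Cn^{4-2\Delta}$.

Now consider the remaining pairs with $\rho$ between $t$ and $2t$. Each lies in one of $Cn/t$ squares of side $Ct$, placed along the boundary or covering the torus. By (3.2) they contribute at most $C(n/t)t^{4-2\Delta}$. The sum over dyadic $t$ is $O(n^{4-2\Delta})$.

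Finally, extend the infinite-volume sums from $|y|\le\delta(x)/10$ to $|y|\le n$. This costs at most $C\sum_x\delta(x)^{2-2\Delta}\log\{2n/\delta(x)\}$, which is again $O(n^{4-2\Delta})$. The $O(n)$ sites by which $A$ and $\Lambda$ differ cost $O(n\log n)$. □

By Lemma 3.2, the convergence in (F4) carries over to variances. So (3.4) on the torus gives
$$\sum_{|y|\le n}\operatorname{Cov}_\infty(\epsilon,\epsilon_y)\sim\tau\log n^2. \tag{3.5}$$

For a vector $g$ of local functions of order $9/8$, define
$$M_n=\frac{S(\sigma_0)}{n^{15/8}},\qquad H_n=\frac{S(\epsilon)}{\sqrt{N\log N}},\qquad W_n=\frac{S(g)}{n},$$
and put $K=\sum_y\operatorname{Cov}_\infty(g,g_y)$ and $k_n(u)=\log Ee^{uM_n}$. The series for $K$ converges absolutely by Lemma 3.3.

**Theorem 3.4.** *For any sequence of $n\times n$ windows,*
$$\log E\exp(uM_n+vH_n+w'W_n)=k_n(u)+\tfrac12\tau v^2+\tfrac12w'Kw+o(1), \tag{3.6}$$
*locally uniformly in $(u,v,w)$. The sequence $M_n$ is tight. Along any subsequence in which $M_n\xrightarrow{\mathcal L}M$, the vector $(M_n,H_n,W_n)$ converges in law to $(M,H,W)$, where the components are independent, $H$ is $N(0,\tau)$ and $W$ is $N(0,K)$. If $w'g$ is nontrivial then $w'Kw>0$.*

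*Proof.* By the Cramér–Wold device we may take $g$ scalar when proving convergence in law. Put $h_1=n/\log n$ and $h_2=\log n$. Choose grids $\Gamma_1\subset\Gamma_2$ such that the cells of $\Gamma_i$ have sides in $[h_i/4,h_i]$, and let $\mathcal G_1\subset\mathcal G_2$ be their σ-fields. The idea is that $W_n$ is determined at scales below $h_2$, $H_n$ at scales between $h_2$ and $h_1$, and $M_n$ at scales above $h_1$.

Apply (3.3) to $g$ and $\Gamma_2$. It shows that $W_n$ differs from $n^{-1}\sum_QS_Q$ by $o(1)$ in $L^2$. Given $\mathcal G_2$, the $S_Q$ are independent and centered. By Lemma 3.3 they have variances $|Q|\{K+o(1)\}$, and by Lemma 3.1 they have fourth moments at most $C|Q|^2$. Both statements are uniform in the spins on the grid. By Lyapunov's theorem, the conditional characteristic function of $n^{-1}\sum_QS_Q$ tends to $e^{-Kw^2/2}$, uniformly in those spins.

Lemmas 3.1 and 3.2, applied inside the cells, give
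$$\operatorname{Var}(M_n\mid\mathcal G_1)\le C(h_1/n)^{7/4},\qquad \operatorname{Var}(H_n\mid\mathcal G_2)\le C\frac{\log h_2}{\log n}.$$
Both bounds tend to zero. So $M_n$ and $H_n$ are within $o(1)$ in $L^2$ of $\mathcal G_2$-measurable variables, and
$$Ee^{i(uM_n+vH_n+wW_n)}=e^{-Kw^2/2}Ee^{i(uM_n+vH_n)}+o(1).$$

Next apply (3.3) to $\epsilon$ and $\Gamma_1$. It gives $\|E(H_n\mid\mathcal G_1)\|\le C\log\log n/\sqrt{\log n}$. Given $\mathcal G_1$, the cell sums are independent. By (3.4) and (3.5) they have variances $\tau|Q|\log N\{1+o(1)\}$, and by Lemma 3.2 they have fourth moments at most $C|Q|^2\log^2N$. Lyapunov's theorem applies again. Since $M_n$ is within $o(1)$ of a $\mathcal G_1$-measurable variable,
$$Ee^{i(uM_n+vH_n)}=e^{-\tau v^2/2}Ee^{iuM_n}+o(1).$$
This proves the assertion on convergence in law.

The norms of $M_n$, $H_n$ and the components of $W_n$ are bounded. This gives tightness, and uniform integrability of all exponentials. Hence (3.6) holds along every subsequence in which $M_n$ converges, locally uniformly by convexity. It therefore holds along the whole sequence.

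Finally, suppose $w'g$ is nontrivial. Then its coefficients on some translation class of nonconstant monomials have nonzero sum. So there is a pattern of surrounding spins for which flipping one spin changes $S(w'g)$. Choose $N/C$ interior sites at mutual distances greater than $2\ell+1$, and condition on all other spins. The chosen spins are then independent and enter $S(w'g)$ additively. Each is surrounded by the pattern with probability at least $1/C$. Thus $\operatorname{Var}S(w'g)\ge N/C$, and $w'Kw>0$ by (3.4). □

For $\psi=\pi/4$ with plus, minus or free boundary, the whole sequence $M_n$ converges (Camia, Garban and Newman, 2015, Section 1.2). For general boundary conditions the following lemma is all we need. Camia, Garban and Newman (2016) have sharper tail estimates in the cases they treat.

**Lemma 3.5.** *Every subsequential limit $M$ of $M_n$ is unbounded above and below, and is not normal. If $k(u)=\log Ee^{uM}$, then $k'$ is an increasing bijection of $\mathbb R$.*

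*Proof.* Fix an integer $m$, and tile a central square of the window by $m^2$ squares of side $r=\lfloor n/4m\rfloor$. In infinite volume the sum of the spins in one such square is symmetric. It has variance at least $r^{15/4}/C$ by (F2). It has fourth moment at most $Cr^{15/2}$, by Lemma 3.1 and the bound (3.2) on its conditional mean. By the Paley–Zygmund inequality it exceeds $r^{15/8}/C$ with probability at least $1/C$.

By the FKG inequality, this happens in all $m^2$ squares with probability at least $C^{-m^2}$. Proposition 2.1 transfers this bound to the window. There the mean of the sum over the central square is $O(n^{15/8})$. By Lemma 3.1, the centered sum over the remaining sites exceeds $-Cn^{15/8}$ with probability at least $1/2$. Another use of FKG gives, for large $n$,
$$P(M_n\ge m^{1/8}/C-C)\ge C^{-m^2}.$$
So $M$ is unbounded above, and by symmetry below. Since $k$ is finite everywhere, the assertion about $k'$ follows.

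Now split $S(\sigma_0)$ at a dyadic scale comparable to $n/m$. By (3.2) the larger scales contribute at most $Cm^{1/8}$ to $|M_n|$. By Lemma 3.1 the smaller scales contribute a term of norm at most $Cm^{-7/8}$. Hence
$$k(u)\le C|u|m^{1/8}+Cu^2m^{-7/4}.$$
Taking $m$ near $|u|^{8/15}$ gives $k(u)\le C|u|^{16/15}$ for $|u|\ge1$, which excludes a normal law. □

## 4. Estimators and Confidence Sets

Return to the family (1.1). Write $a(\theta)=a(\theta'f)$ and $b(\theta)=b(\theta'f)$, and put
$$\Theta_0=\{\theta:a(\theta)=b(\theta)=0\}.$$
Proposition 2.3, applied to each coordinate of $f$, gives a vector $g$ of functions of order $9/8$ with
$$S(\theta'f)=a(\theta)S(\sigma_0)+b(\theta)S(\epsilon)+\theta'S(g). \tag{4.1}$$
Let $K_0$ be the restriction of the quadratic form $K$ to $\Theta_0$. For $\theta\in\Theta_0$ the function $\theta'f-\theta'g$ is trivial. So $K_0$ is positive definite when the family is identifiable.

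**Theorem 4.1.** *Suppose the family (1.1) is identifiable and the true parameter is $0$. Take any sequence of $n\times n$ windows. With probability tending to one the maximum likelihood estimator $\hat\theta_n$ exists and is unique.*

*Along any subsequence in which $M_n\xrightarrow{\mathcal L}M$, (1.2) holds with independent components*
$$U=(k')^{-1}(M),\qquad Z\sim N(0,\pi\cot\psi),\qquad V\sim N(0,K_0^{-1})\ \text{on }\Theta_0 .$$
*The first component is omitted if $a=0$, and the second if $b$ is a multiple of $a$. The last two components converge along the whole sequence.*

*If $a=0$, then $2l_n(\hat\theta_n)\xrightarrow{\mathcal L}\chi^2_d$. Otherwise, along the subsequence,*
$$2l_n(\hat\theta_n)\xrightarrow{\mathcal L}2k^*(M)+\chi^2_{d-1}, \tag{4.2}$$
*where $k^*(x)=\sup_u\{ux-k(u)\}$ and the two summands are independent.*

*Proof.* Choose $\theta_a$ with $a(\theta_a)=1$, and $\theta_b$ with $a(\theta_b)=0$ and $b(\theta_b)=1$. If either does not exist, drop the corresponding coordinate below. For $s=(u,v,w)\in\mathbb R\times\mathbb R\times\Theta_0$ put
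$$\theta_n(s)=n^{-15/8}u\theta_a+(N\log N)^{-1/2}v\theta_b+n^{-1}w,\qquad F_n(s)=-l_n(\theta_n(s)).$$
By (4.1), $\theta_n(s)'S(f)=uM_n+v_nH_n+w_n'W_n$, with nonrandom $v_n\to v$ and $w_n\to w$. By Theorem 3.4, the finite-dimensional distributions of $F_n$ converge along the subsequence to those of
$$F(s)=\{k(u)-uM\}+\{\tfrac12\tau v^2-vH\}+\{\tfrac12w'Kw-w'W\}.$$
All these functions are finite and convex. By Lemma 3.5 and the positivity of $K_0$, the limit has a unique minimizer, and this minimizer is distributed as $(U,Z,V)$.

Lemma 3.1 and Theorem 3.2 of Geyer (1996) state that under these conditions approximate minimizers of $F_n$, and the values at them, converge in law to the minimizer and the minimum of $F$. Finite convex functions that converge pointwise converge locally uniformly, so $F_n$ attains its minimum with probability tending to one. It is strictly convex for large $n$, because $S(\theta'f)$ is then nonconstant for $\theta\neq0$.

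If $(\hat u,\hat v,\hat w)$ is the minimizer, the left side of (1.2) equals $(\hat u,\hat v,\hat w)+o_P(1)$. This gives (1.2). The value $-2\inf F$ gives the limit of the likelihood ratio statistic. The assertions that do not involve $M$ hold along the whole sequence, since every subsequence has a further one along which $M_n$ converges. □

Theorem 4.3 of Geyer (1996) now shows that the level sets $\{s:F_n(s)\le\inf F_n+\gamma\}$, for $\gamma>0$, converge in law along the subsequence to those of $F$. The limit (4.2) involves the boundary condition, but one cutoff serves for all boundary conditions.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, let $q$ be the $1-\alpha$ quantile of $\chi^2_{d+1}$. Then the set*
$$\{\theta:2l_n(\hat\theta_n)-2l_n(\theta)\le q+\log4\}$$
*covers the true critical parameter with probability at least $1-\alpha+o(1)$, uniformly in the boundary condition.*

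*Proof.* Chernoff's bound in each tail gives $P\{k^*(M)>t\}\le2e^{-t}$. So $2k^*(M)$ is stochastically smaller than $\log4+\chi^2_2$. Every subsequential limit of $2l_n(\hat\theta_n)$ is therefore stochastically smaller than $\log4+\chi^2_{d+1}$. □

## 5. Examples

The reduction in the appendix gives
$$b(\text{vertical bond})=\cot\psi,\qquad b(\text{diagonal bond})=1/\sin\psi. \tag{5.1}$$

*Example 1.* In Pickard's problem the two couplings are $\beta_1+\theta_1$ and $\beta_2+\theta_2$. Here $a=0$ and $b(\theta)=\theta_1+\theta_2\cot\psi$. So $\Theta_0$ is spanned by $e=(\cos\psi,-\sin\psi)$, the tangent to the critical curve. For any boundary conditions, Theorem 4.1 gives the independent limits
$$\sqrt{N\log N}\,(\hat\theta_1+\hat\theta_2\cot\psi)\xrightarrow{\mathcal L}N(0,\pi\cot\psi),\qquad n\hat\theta\xrightarrow{\mathcal L}e\,N(0,1/K_\psi),$$
where $K_\psi=e'Ke$. We show that
$$K_\psi=\frac4\pi\Bigl\{\sin2\psi-\Bigl(\frac\pi2-\psi\Bigr)\sin^2\psi-\psi\cos^2\psi\Bigr\}. \tag{5.2}$$

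On the torus put $p(\lambda)=\lim N^{-1}\log Ee^{\lambda S(e'g)}$. Take a grid whose cells have sides in $[h/4,h]$, with $h$ fixed. The cell sums are bounded and conditionally independent. So by Lemma 3.3,
$$N^{-1}\log E\exp\Bigl(\lambda\sum_QS_Q\Bigr)=\tfrac12(K_\psi+\varepsilon_h)\lambda^2+O_h(|\lambda|^3),$$
where $\varepsilon_h\to0$ as $h\to\infty$, uniformly in large $n$. By (3.3), $\|S_\Gamma\|/n\to0$ in the same sense. Hölder's inequality, used in both directions, gives $p(\lambda)=\frac12K_\psi\lambda^2+o(\lambda^2)$.

Now put $s_i=\sinh2(\beta_i+\lambda e_i)$. Onsager's (1944) formula says that, up to an affine function of $\lambda$,
$$p(\lambda)=\frac1{8\pi^2}\iint_{[0,2\pi]^2}\log\{s_1(1-\cos k_1)+s_2(1-\cos k_2)+m\}\,dk_1\,dk_2,$$
where $m=\{(1+s_1^2)(1+s_2^2)\}^{1/2}-s_1-s_2$. Since $m=O((s_1s_2-1)^2)=O(\lambda^4)$, dropping $m$ changes the integral by $o(\lambda^2)$.

Let $u_i=\log s_i$. The remaining expression has partial derivatives $\pi^{-1}\arctan e^{(u_1-u_2)/2}$ in $u_1$, and one half minus this in $u_2$. At $\lambda=0$,
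$$e^{(u_1-u_2)/2}=\cot\psi,\qquad (u_1',u_2')=(2,-2),\qquad (u_1'',u_2'')=-4(\sin^2\psi,\cos^2\psi).$$
The chain rule gives (5.2). In the isotropic case $K_\psi=4/\pi-1$, and
$$n(\hat\theta_1-\hat\theta_2)\xrightarrow{\mathcal L}N\Bigl(0,\frac{2\pi}{4-\pi}\Bigr).$$

*Example 2.* Take $\psi=\pi/4$ and the second-order autologistic model. It has an external field $\theta_1$, a nearest-neighbor coupling $\beta_1+\theta_2$ and a diagonal coupling $\theta_3$. By (5.1),
$$a(\theta)=\theta_1,\qquad b(\theta)=2\theta_2+2\sqrt2\,\theta_3,$$
and all three rates occur.

If $\theta_3$ is known to be zero, then $\sqrt{N\log N}\,\hat\theta_2\xrightarrow{\mathcal L}N(0,\pi/4)$. This is equation (5.9) of Geyer (1996), now with any boundary condition and with the field estimated as well.

If $\theta_3$ is also estimated, then $\hat\theta_2$ and $\hat\theta_3$ each converge only at rate $n$. The logarithmic gain survives in the single combination $\hat\theta_2+\sqrt2\,\hat\theta_3$.

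## 6. Discussion

The singularity of Pickard's matrix is an instance of a general fact. Every even local statistic fluctuates, to leading order, as a multiple of one statistic, the energy. The remaining information about the parameter appears only after that multiple has been subtracted. Convexity then does the statistical work. The limit objective function is not quadratic, and the proof needs neither derivatives of the likelihood nor a preliminary rate of convergence.

The results have two restrictions. The true distribution must be a critical nearest-neighbor model, although the fitted family is arbitrary; other critical points of the family are not treated. Also, the law of $M$ depends on the boundary conditions, and we do not identify it beyond the known cases.

Exact solvability enters only through the estimates of Section 2. The arguments of Sections 3 and 4 use those estimates, the Markov property and the FKG inequality.

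## APPENDIX

**Proof of Proposition 2.1.** Let $\xi$ be the spins in $I=\Lambda\cap B_r(x)$ and $\zeta$ those in $O=\Lambda\setminus B_R(x)$. We may assume both sets are nonempty. Let $\mathcal Z(\xi,\zeta)$ be the partition function of the spins in between. Marginals inherit the FKG lattice condition (Karlin and Rinott, 1980), so $\log\mathcal Z$ is supermodular. Therefore
$$G(\xi,\zeta)=\log\frac{\mathcal Z(\xi,\zeta)\mathcal Z(-,-)}{\mathcal Z(\xi,-)\mathcal Z(-,\zeta)}$$
lies between $0$ and $G(+,+)$. Write $G(+,+)=4J$. The law of $\xi$ given $\zeta$ is proportional to $e^{G(\xi,\zeta)}$ times a function of $\xi$ alone. So any two of these laws have ratio at most $e^{8J}$.

Contract $I$ to a vertex $i$ and $O$ to a vertex $o$. Their joint law is proportional to $\exp(J\sigma_i\sigma_o+h\sigma_i+h'\sigma_o)$ for some $h$ and $h'$. After the field $-h$ is added at $i$, switching $\sigma_o$ changes the mean of $\sigma_i$ by $2\tanh J$. By (F3), $\tanh J$ is at most the correlation of $\sigma_i$ and $\sigma_o$ with all fields removed, including those due to $\eta$.

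By Griffiths' inequality this correlation increases if the missing part of the annulus is restored. It is then an FK crossing probability, so (F1) gives $\tanh J\le(r/R)^\kappa\le2^{-\kappa}$. Hence $J\le C(r/R)^\kappa$. For the last assertion, apply the first to $F-\min F$. □

The remaining proofs use the transfer matrix and its fermions (Kaufman, 1949), and the disorder variables of Kadanoff and Ceva (1971). Splitting fermions into two parts adapted to the spin operator is a standard device in infinite volume; see Palmer (2007). We use a truncated version of it that works under arbitrary boundary conditions.

*The transfer matrix.* Let $D=\{(j,t):|j|<R,\ |t|<2R\}$, with boundary spins $\zeta$. The order of a local function can be checked with $D$ in place of $B_r$. Put $\beta=\beta_1$ and
$$c=\cosh2\beta,\quad s=\sinh2\beta=\cot\psi,\quad c_0=\cosh\beta,\quad s_0=\sinh\beta .$$
On functions of a row of spins indexed by $-R\le j\le R$, let $X_j$ flip spin $j$ and let $Z_j$ multiply by it. Define
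$$V=\exp\Bigl(\beta\sum_{|j|<R}X_j\Bigr),\qquad U_t=\exp\Bigl(\frac\beta2\sum_{j=-R}^{R-1}\pm Z_jZ_{j+1}\Bigr),\qquad T_t=U_{t+1}VU_t .$$
The signs are $+$ except on the two end bonds, where they are $\zeta_{(-R,t)}$ and $\zeta_{(R,t)}$. Criticality means $\tanh\beta=e^{-2\beta_2}$. So the partition function is a constant times the matrix element of $T_{2R-1}\cdots T_{-2R}$ between the top and bottom boundary rows, with both end spins set to $+$.

To *insert an operator at height $t$* is to place it between $T_t$ and $T_{t-1}$. Matrix elements with insertions are always divided by the one without. Write $\langle O\rangle$ for the result of inserting $O$ at height $0$.

A *local operator* is a fixed polynomial in finitely many $X_j$ and $Z_j$. Conjugation by $T_t^{\pm1}$ maps local operators to local operators, in a way that does not depend on $t$, $\zeta$ or $R$ once $R$ is large. Hence every local function $f$ has a local operator $O_f$ of the same parity with $E_D^\zeta f=\langle O_f\rangle$. Call a local operator *negligible* if $|\langle O\rangle|\le CR^{-9/8}$ for all $\zeta$ and all large $R$.

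*Fermions.* Put
$$\mu_j=\prod_{-R\le i\le j}X_i,\qquad p_j=\mu_{j-1}Z_j,\qquad q_j=\mu_jZ_j .$$
Distinct members of this family anticommute, and
$$p_j^2=1,\qquad q_j^2=-1,\qquad q_jp_j=X_j,\qquad p_{j+1}q_j=Z_jZ_{j+1}.$$
So even local operators are even polynomials in the $p_j$ and $q_j$. Odd local operators are such polynomials times $Z_0$. Let $\mathcal A_m$ be the span of the products of $m,m-2,\dots$ fermions.

For a pair $v=(P,Q)$ of real Laurent polynomials in $z$, put $\gamma(v)=\sum_j(P_jp_j+Q_jq_j)$. We identify $v$ with $\gamma(v)$ when convenient. Away from the ends of the row, conjugation by $V$ and by $U_t$ acts on $v$ by the matrices
$$\begin{pmatrix}c&s\\ s&c\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}c_0&-s_0z\\-s_0/z&c_0\end{pmatrix}.$$
Multiplying them gives $T_t\gamma(v)=\gamma(Lv)T_t$, where for $z=e^{ik}$
$$L=\begin{pmatrix}\cosh\omega&s\rho^2\\ s\bar\rho^{\,2}&\cosh\omega\end{pmatrix},\qquad\rho(z)=\{(1-z)(c_0^2-s_0^2z)\}^{1/2},\qquad\sinh\frac\omega2=s\Bigl|\sin\frac k2\Bigr| .$$
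Here $\rho$ is analytic and nonzero in the unit disc, $\rho(0)=c_0$, and $\bar\rho(z)=\rho(1/z)$. The matrix $L$ has determinant one, and
$$L(\rho,\mp\bar\rho)=e^{\mp\omega}(\rho,\mp\bar\rho). \tag{A.1}$$

Let $Y$ be $1$ or $Z_0$, and define $\Sigma$ by $Y\gamma(v)=\gamma(\Sigma v)Y$. For $Y=1$ it is the identity. For $Y=Z_0$ it changes the signs of $P_j$ for $j\ge1$ and of $Q_j$ for $j\ge0$.

**Lemma A.1.** *Insert an even number $m$ of the operators $p_j$, $q_j$ at positions $(j,t)\in B_{R/4}$, and possibly $Z_0$ at height $0$. If one of the $m$ positions is at distance at least $R/100$ from all the others, the result is at most $C_mR^{-1/8}$ in absolute value, for every $\zeta$.*

*Proof.* The matrices $U_t$ and $V$ have nonnegative entries. So we get an upper bound by replacing each fermion by its factor $\mu$ and deleting $Z_0$. At the cost of a bounded factor, move each $\mu_j$ to the right of the neighboring $U_t$.

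A factor $\mu_j$ placed there reverses the couplings crossed by a path in the dual lattice. This path runs from the face $(j+\frac12,t-\frac12)$ to the left side of $D$, and then up that side. Add these paths modulo two. Since $m$ is even, the odd vertices of the sum are starting faces of the paths.

Flipping the spins in a subset of $D$ replaces this sum by any other set of dual edges with the same odd vertices. Choose such a set $\Pi$ inside $B_{R/4+1}$. The bound becomes
$$C_mE^\zeta_D\exp\Bigl(-2\sum_{xy\text{ crossing }\Pi}\beta_{xy}\sigma_x\sigma_y\Bigr).$$
By Proposition 2.1 we may replace $\zeta$ by $+$. By Kramers–Wannier duality the expectation is then the correlation of the spins at the odd vertices, in the dual critical model with free boundary. Condition on the spins outside a box of radius $R/200$ about the isolated one, and use (F2). □

Say that $v$ *splits with exponent* $\nu\in[0,3/2]$, relative to $Y$, if $v=v^++\Sigma v^-$ with the following properties. The $v^\pm$ are pairs of functions on the unit circle, smooth away from $z=1$ and with real Fourier coefficients, and
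$$Lv^\pm=e^{\mp\omega}v^\pm,\qquad|\partial_k^mv^\pm|\le C_m|k|^{\nu-m}\quad(0<|k|\le\pi,\ m\ge0).$$

**Lemma A.2.** *Let $m\ge2$ be even. Suppose that one of $v_1,\dots,v_m$ splits with exponent at least $1$, or that two of them split with exponent $1/2$. Then $\gamma(v_1)\cdots\gamma(v_m)Y$ is the sum of a negligible operator and an element of $\mathcal A_{m-2}Y$.*

*Proof.* Let $v$ split with exponent $\nu$. Decompose the circle dyadically about $k=0$ and integrate by parts three times. The piece $|k|\asymp\lambda$ contributes at most $C\lambda^{1+\nu}(1+\lambda|j|)^{-3}e^{-t\lambda/C}$ to the $j$th Fourier coefficient of $L^{\pm t}v^\pm$. Summing over $\lambda$,
$$|(L^{\pm t}v^\pm)_j|\le C(1+|j|+t)^{-1-\nu},\qquad t\ge0. \tag{A.2}$$

Let $\chi$ be a Lipschitz function on $\mathbb R^2$ that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$. For $r\le R/10$ put
$$w_t^\pm(j)=\chi(j/r,t/r)(L^{\pm t}v^\pm)_j,\qquad e^\pm_t=L^{\pm1}w^\pm_{t-1}-w^\pm_t\quad(t\ge1).$$
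The operators $L^{\pm1}$ have range two. So $e_t^\pm(j)$ vanishes unless $r-2\le|(j,t)|\le2r+2$, and it is $O(r^{-2-\nu})$ by (A.2). Hence
$$\sum_t|e_t^\pm|_1\le Cr^{-\nu},\qquad\sum_t|e_t^\pm|_2\le Cr^{-1/2-\nu}, \tag{A.3}$$
where $|\cdot|_1$ and $|\cdot|_2$ are the $\ell^1$ and $\ell^2$ norms in $j$.

We have $T_{t-1}\gamma(w_{t-1}^+)=\{\gamma(w_t^+)+\gamma(e_t^+)\}T_{t-1}$. So a leftmost factor $\gamma(w_0^+)$ at height $0$ can be replaced by the sum over $t$ of $\gamma(e_t^+)$ inserted at height $t$. In the same way, a rightmost factor $\gamma(w_0^-)$ can be replaced by the sum of $\gamma(e_t^-)$ inserted at height $-t$. We call this *moving the factor out*.

For fixed $O\in\mathcal A_i$ and large $r$,
$$\gamma(w_0^+)OY+(-1)^iOY\gamma(w_0^-)=\{\gamma(v)O+O'\}Y,\qquad O'\in\mathcal A_{i-1}. \tag{A.4}$$
To see this, pass $\gamma(w_0^-)$ to the left through $Y$ and $O$, and use $w_0^++\Sigma w_0^-=v$. The anticommutators that make up $O'$ involve only the coefficients of $v^-$ at the sites of $O$. So $O'$ does not depend on $r$ or $R$.

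Reordering $\gamma(v_1)\cdots\gamma(v_m)$ changes it only by a sign and an element of $\mathcal A_{m-2}$. Suppose first that $v_1$ has exponent at least $1$. Apply (A.4) with $v=v_1$ and $r=R/10$, and move the factors $\gamma(w_0^\pm)$ out. By (A.3) and Lemma A.1 the result is $O(R^{-1}R^{-1/8})$.

Now suppose that $v_1$ and $v_2$ have exponent $1/2$. Apply (A.4) first to $v_2$ with $r=R/40$, and then to $v_1$ with $r=R/10$. This writes the product, up to a fixed element of $\mathcal A_{m-2}Y$, as a sum of four terms. In each term move out the factor coming from $v_1$, and then the one coming from $v_2$. The second has support disjoint from the insertions left by the first, so it anticommutes with them. By (A.3) and Lemma A.1 the result is $O(R^{-1/2}R^{-1/2}R^{-1/8})$. □

**Proof of Proposition 2.3.** It is enough to treat even and odd $f$ separately.

*The even case.* Take $Y=1$. By (A.1),
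$$v^\pm=\tfrac12\bigl(P\mp Q\rho/\bar\rho,\ Q\mp P\bar\rho/\rho\bigr) \tag{A.5}$$
is a splitting with exponent $0$. It has exponent $1$ if $P(1)=Q(1)=0$. Such pairs, together with $p_1$ and $q_0$, span all pairs.

Expand $O_f$ in products of distinct elements of a corresponding basis. By Lemma A.2 and induction on the degree, $O_f$ is a negligible operator plus a linear combination of $1$ and $p_1q_0=Z_0Z_1$. Thus $f-b\epsilon$ has order $9/8$ for some $b$.

*The odd case.* Take $Y=Z_0$. For real Laurent polynomials $\phi$ and $\xi$ with $\xi(1)=0$, put
$$v^\pm=\tfrac12\Bigl(\phi\pm\frac{\xi}{\rho\bar\rho}\Bigr)(\rho,\mp\bar\rho).$$
Write $[\,\cdot\,]_j$ for the $j$th Fourier coefficient. Then $v=v^++\Sigma v^-$ has coefficients
$$P_j=\begin{cases}[\phi\rho]_j,&j\le0,\\ [\xi/\bar\rho]_j,&j\ge1,\end{cases}\qquad Q_j=\begin{cases}-[\xi/\rho]_j,&j\le-1,\\-[\phi\bar\rho]_j,&j\ge0.\end{cases} \tag{A.6}$$
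Only finitely many of these are nonzero, because $\rho$ and $1/\rho$ contain no negative powers of $z$.

Let $\mathcal U_1$ be the space of all such $v$. Its elements split with exponent $1/2$. Let $\mathcal U_2$ be the subspace obtained by requiring also $\phi(1)=\xi'(1)=0$. Its elements split with exponent $3/2$.

The relations (A.6) are triangular, with nonzero diagonal entries.

- The $\xi_j$ with $j\ne0$ can be chosen to give any prescribed $(P_j)_{j\ge1}$ and $(Q_j)_{j\le-1}$, and then $\xi_0$ can be chosen to make $\xi(1)=0$.
- The $\phi_j$ can be chosen to give any prescribed $(P_j)_{j\le0}$ and $(Q_j)_{j\ge1}$.

So $\mathcal U_1$ and $q_0$ span all pairs. Some particular elements of $\mathcal U_1$ are
$$\begin{aligned}p_0-q_0&:\quad\phi=1/c_0,\ \ \xi=0,\\ p_1&:\quad\phi=0,\ \ \xi=c_0(z-1),\\ q_{-1}&:\quad\phi=0,\ \ \xi=c_0(1-1/z).\end{aligned}$$

Put $\tilde p=c_0p_0-s_0q_{-1}$ and $\tilde q=c_0q_0-s_0p_1$, so that $\tilde q^{\,2}=-1$. Then $\tilde p-\tilde q$ belongs to $\mathcal U_1$ and has $(\phi(1),\xi'(1))=(1,0)$, while $p_1$ has $(\phi(1),\xi'(1))=(0,c_0)$. Hence all pairs are spanned by $\tilde q$, $p_1$, $\tilde p-\tilde q$ and $\mathcal U_2$.

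Expand $O_f$ in products of distinct elements of a corresponding basis, times $Z_0$. Apart from $1$, $p_1\tilde q$ and $\tilde q(\tilde p-\tilde q)$, every even product has a factor in $\mathcal U_2$ or two factors in $\mathcal U_1$. By Lemma A.2 and induction on the degree, $O_f$ is a negligible operator plus a linear combination of
$$Z_0,\qquad p_1\tilde qZ_0=c_0Z_1-s_0Z_0,\qquad\tilde q(\tilde p-\tilde q)Z_0=\tilde q\tilde pZ_0+Z_0 .$$
The operator of the spin at $(0,-1)$ is
$$T_{-1}Z_0T_{-1}^{-1}=(c+s\tilde q\tilde p)Z_0. \tag{A.7}$$
So $f$ is a function of order $9/8$ plus a linear combination of the three spins at $(0,0)$, $(1,0)$ and $(0,-1)$. That combination differs from a multiple of $\sigma_0$ by a trivial function. □

**Proof of (5.1).** In the even reduction, the coefficient of $p_1q_0$ in $\gamma(P,Q)\gamma(P^*,Q^*)$ is $P(1)Q^*(1)-Q(1)P^*(1)$. By (A.7), the vertical bond has operator
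$$Z_0(c+s\tilde q\tilde p)Z_0=c-s\tilde q\tilde p,$$
which gives $b=s=\cot\psi$. The diagonal bond $\sigma_{(1,0)}\sigma_{(0,-1)}$ has operator
$$p_1q_0(c-s\tilde q\tilde p)=c\,p_1q_0+s(c_0p_1-s_0q_0)\tilde p,$$
which gives $b=c=1/\sin\psi$. The other diagonal follows by reflection. □

**Proof of Proposition 2.2.** First let $\zeta=+$. Then all the $T_t$ equal one positive definite matrix $T$, which preserves the two end spins. Let $\lambda$ be its largest eigenvalue in the sector where both end spins are $+$, and let $\Omega$ be the corresponding positive unit eigenvector. The trace of a power of $T$ in any other sector is a partition function with some couplings reversed, and so is no larger. Thus $T$ has operator norm $\lambda$.

Let $\mathbf e$ be the indicator of the all-plus row, and put $\Omega_+=\mathbf e'\Omega$. Then
$$\mathbf e'T^{4R}\mathbf e\ge\lambda^{4R}\Omega_+^2,\qquad|T^m\mathbf e|_2^2\le C\lambda^{2m}\Omega_+^2\quad(m>R). \tag{A.8}$$
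The first inequality is the spectral theorem. For the second, consider the infinite strip with plus sides. Row $0$ is all plus with probability $\Omega_+^2$. Given that row $-2m$ is all plus, this probability becomes $\lambda^{-2m}\mathbf e'T^{2m}\mathbf e$. Proposition 2.1, with radii $R$ and $2R$, compares the two.

The anticommutation relations show that $\gamma(v)$ has operator norm at most $2|v|_2$. By (A.8), inserting $\gamma(v)$ and $\gamma(v^*)$ at heights in $[-R/4,R/4]$ therefore gives at most $C|v|_2|v^*|_2$ in absolute value.

Now repeat the two-factor argument of Lemma A.2 for $p_1q_0$, with $Y=1$ and the splittings (A.5) of exponent $0$. Use the bound just obtained in place of Lemma A.1, together with the second inequality in (A.3). This shows that $E_D^+\epsilon$ is a constant plus $O(1/R)$. Letting $R\to\infty$ identifies the constant as $E_\infty\epsilon$.

Finally, Griffiths' comparison inequality gives $F(\zeta)=E_D^+\epsilon-E_D^\zeta\epsilon\ge0$ for every $\zeta$. This function depends on the spins in $B_{2R}$, and $E_\infty F\le C/R$. By Proposition 2.1, $0\le E^{\zeta}_{B_{4R}}F\le C/R$ for every $\zeta$. Since $E^\zeta_{B_{4R}}\epsilon=E_D^+\epsilon-E^\zeta_{B_{4R}}F$, the bond has order $1$. □
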